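# AFFIRM: Optimal Leading-Order Sample and Communication Complexities for Decentralized Bilevel Learning over Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized nonconvex–strongly-convex bilevel optimization in which each of $m$ agents holds $n$ samples and its own inner problem. Liu, Zhang, Khanduri, Lu and Liu showed that $\widetilde O(\sqrt n\,\epsilon^{-1})$ oracle calls per agent suffice to reach an $\epsilon$-stationary point. That bound does not decrease as agents are added. Let $\kappa$ be the inner condition number, $\Delta$ the initial gap, and $1-\lambda$ the spectral gap of the network. Under their assumptions we prove two results.

i) A gossip algorithm, AFFIRM (**affi**ne inner-**r**esponse **m**odels), uses $O(\kappa^3\Delta\sqrt{n/m}\,\epsilon^{-1})$ calls per agent and, for $n\ge m$, $O(\kappa^3\Delta\epsilon^{-1}/\sqrt{1-\lambda})$ rounds, up to terms of order $\epsilon^{-3/4}$. It needs only gradients. The inner dimension enters only the lower-order terms, and disappears if sample Hessians are available.

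ii) Both leading terms are optimal up to absolute constants among all randomized algorithms, already in dimension $O(\log^2(1/\epsilon))$.

## 1 Introduction

In multi-agent meta-learning and personalized training, agents learn one shared model while each fits a private parameter to its own data. Liu et al. [1] formulated this as a bilevel problem over a network. Their algorithms INTERACT and SVR-INTERACT use $O(\epsilon^{-1})$ rounds, with $O(n\epsilon^{-1})$ and $O(n+\sqrt n\,\epsilon^{-1}\log(1/\epsilon))$ samples per agent, respectively.

For single-level problems, cooperation lowers the factor $\sqrt n$ to $\sqrt{n/m}$, because independent sampling errors cancel across agents. Two obstacles arise in the bilevel case. First, an error in a private inner solution biases the hypergradient, and biases need not cancel. Second, updating the inner solution after every outer step costs further powers of $\kappa$.

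Our contributions are as follows.

- **A faster algorithm.** Each agent replaces its objective by a single-level finite sum whose gradient error is *quadratic* in the distance travelled. One such surrogate serves for about $(\kappa^2/\epsilon)^{1/4}$ iterations, so the inner problems drop out of the leading term (Theorem 1). This term improves on [1] by a factor $\sqrt m\log(1/\epsilon)$. Even for one agent, it improves on the recent bound of [6] by a factor $\sqrt\kappa$ in every fixed dimension.

- **Matching lower bounds.** We prove that the product $\kappa^3\sqrt{mn}\,\Delta/\epsilon$ is necessary for the total number of calls, and we give a matching bound for rounds (Theorem 2). The hard instances satisfy all the assumptions of [1], including the bound on $\nabla_y f$.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

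## 2 Related Work

**Table 1.** Leading terms as $\epsilon\to0$, for fixed $\Delta$ and dimension. A dagger means that the dependence on $\kappa$ is suppressed.

| Algorithm | Samples per agent | Decentralized | Gradients only |
|---|---|---|---|
| INTERACT [1] | $O(n/\epsilon)^\dagger$ | yes | no |
| SVR-INTERACT [1], Prometheus [2] | $\widetilde O(\sqrt n/\epsilon)^\dagger$ | yes | no |
| SRBA [4], SPABA [5] | $O(\sqrt n/\epsilon)^\dagger$ | no | no |
| SICBO [6] | $\widetilde O(\kappa^{7/2}\sqrt n/\epsilon)$ | no | yes |
| **AFFIRM** | $O(\kappa^3\sqrt{n/m}/\epsilon)$ | yes | yes |

**1) Bilevel Optimization.** The single-agent bounds in Table 1 have no polynomial dependence on dimension, whereas our lower-order terms do unless Hessians are available. Known lower bounds include $\Omega(\sqrt n/\epsilon)$ for fixed $\kappa$ [4, 6], and $\Omega(\kappa^{5/2}/\epsilon)$ for deterministic first-order methods on a class with unbounded $\nabla_yf$ [7]. Zhou and Niu [6] leave the joint dependence on $n$ and $\kappa$ open. The tight bounds of [8] concern streaming stochastic oracles.

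**2) Decentralized Learning over Networks.** For agent-specific inner problems, Prometheus [2] adds constraints at the same sample complexity as [1]. LoPA [3] treats streaming data and gains from $m$ in the outer-level noise only. For single-level finite sums, DESTRESS [9] and DEAREST [10] attain the leading term $\sqrt{n/m}/\epsilon$.

**3) Ideas Taken from Earlier Work.** Our outer loop combines normalized SPIDER steps [11] with gradient tracking and accelerated gossip [12], in the manner of [10]. Affine prediction of the inner solution appears in [13, 14], and Newton corrections of hypergradients in [15]. Reuse of Hessians appears in [16], and finite-difference Hessian products in [17].

Our lower bound uses the gated chains and soft projection of Carmon et al. [18]. It spreads each hidden direction over all components, following the dense weak hiding principle of Peng, Tang and Jia [19]. As in [7], an inner variable amplifies $x$ by a factor of order $\kappa$. We add a multiscale counter that keeps the inner Hessian Lipschitz and the dimension small.

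## 3 System Model and Problem Formulation

**1) Network Consensus Formulation.** The agents solve
$$\min_{x\in\mathbb R^{d_1}}\ \ell(x)=\frac1m\sum_{i=1}^m\ell_i(x),\qquad \ell_i(x)=f_i(x,y_i^*(x)),\qquad y_i^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g_i(x,y),$$
where $f_i=\frac1n\sum_jf_{ij}$ and $g_i=\frac1n\sum_jg_{ij}$.

The network has a symmetric, doubly stochastic mixing matrix $M$ whose second-largest eigenvalue magnitude is $\lambda<1$. For $\theta\le1/2$, Chebyshev acceleration [12] applies a symmetric polynomial $W(\theta)$ in $M$ such that
$$W(\theta)\mathbf 1=\mathbf 1,\qquad \|W(\theta)-\mathbf 1\mathbf 1^\top/m\|\le\theta,$$
using $O(\log(1/\theta)/\sqrt{1-\lambda})$ rounds.

**2) Oracles and Complexities.** Write $z=(x,y)$. Let $A_{ij}(z)=[J_{ij}(z),H_{ij}(z)]$ be the Jacobian of $\nabla_yg_{ij}$, split into its $x$ and $y$ blocks. A call at $(i,j,z)$ returns one of the following:

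- (O1) the gradients $\nabla f_{ij}(z)$ and $\nabla g_{ij}(z)$;
- (O2) these gradients and one product $A_{ij}(z)^\top v$;
- (O3) these gradients and the matrix $A_{ij}(z)$.

SVR-INTERACT can be run with (O2). INTERACT is written in terms of the matrices in (O3). Set $\vartheta=d_2$ for (O1) and (O2), and $\vartheta=1$ for (O3).

**Definition 1.** The *sample complexity* is the largest expected number of calls made by an agent. The *communication complexity* is the expected number of rounds of exchange between neighbors.

Throughout, $O(\cdot)$ and $\lesssim$ hide only absolute constants, except in quoted results.

## 4 The AFFIRM Algorithm

### 4.1 Algorithm Description

For a sufficiently small absolute constant $c_1\le1/900$, set
$$\delta=c_1\sqrt\epsilon,\qquad \eta=\delta/\kappa^3,\qquad r=\sqrt\eta,\qquad T=2\lceil\kappa^3\Delta/\delta^2\rceil,\qquad \pi=(mn)^{-1/2},$$
$$P_0=\lfloor 1/(30\kappa r)\rfloor,\qquad q=\min\{P_0,\lceil\sqrt{mn}\rceil\},\qquad P=q\lfloor P_0/q\rfloor.$$
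For $\epsilon\le1$ we have $r\le1/(30\kappa)$ and $P_0/2\le P\le P_0$.

**Local models.** To build a model at an *anchor* $z_0=(a,y_0)$, agent $i$ computes $\nabla_yf_i(z_0)$, $\nabla_yg_i(z_0)$, and a matrix $\hat A=[\hat J,\hat H]$ with $\|\hat A-A_i(z_0)\|\le r$. It then defines
$$Z=\begin{bmatrix}I\\-\hat H^{-1}\hat J\end{bmatrix},\qquad v=\hat H^{-\top}\nabla_yf_i(z_0),\qquad \hat z(x)=z_0+Z(x-a)-\begin{bmatrix}0\\ \hat H^{-1}\nabla_yg_i(z_0)\end{bmatrix},$$
and the surrogate components
$$\phi_{ij}(x)=f_{ij}(\hat z(x))-\langle v,\nabla_yg_{ij}(\hat z(x))\rangle .$$
Their gradients are
$$\nabla\phi_{ij}(x)=Z^\top\big[\nabla f_{ij}(\hat z(x))-A_{ij}(\hat z(x))^\top v\big].\tag{1}$$
Let $G_{ij}(x)$ be the computed value of (1) under the current model (see Lemma 3), and let $G_i=\frac1n\sum_jG_{ij}$. A model is *valid* if $\|\nabla_yg_i(z_0)\|\le2r^2$.

**Algorithm 1 (AFFIRM).** Bold letters denote stacks of the agents' vectors. For $t\ge1$, put $\theta_t=1/(4\sqrt m)$ if $q\mid t$, and $\theta_t=\frac12\min\{1,(n/m)^{1/4}\}$ otherwise.

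*Initialization.* Set $x_{i,0}=x^0$. Each agent runs accelerated gradient descent on $g_i(x^0,\cdot)$ and builds a valid model. Set $p_{i,0}=G_i(x^0)$ and $\mathbf u_0=W(\delta/(\kappa B_0))\mathbf p_0$, with $B_0$ as in Assumption 2.

For $t=1,\dots,T-1$:

- *Step 1 (Consensus update).* With $d_{i,t-1}=u_{i,t-1}/\|u_{i,t-1}\|$ and $0/0=0$, set
$$\mathbf x_t=W(\theta_t)(\mathbf x_{t-1}-\eta\mathbf d_{t-1}).$$

- *Step 2 (Model renewal).* If $P\mid t$, agent $i$ builds a new model at the point $\hat z(x_{i,t})$ given by its old model.

- *Step 3 (Local estimate).* If $q\mid t$, set $p_{i,t}=G_i(x_{i,t})$. Otherwise, include each $j$ in $S_{i,t}$ independently with probability $\pi$, and set
$$p_{i,t}=p_{i,t-1}+\frac1{n\pi}\sum_{j\in S_{i,t}}\big[G_{ij}(x_{i,t})-G_{ij}(x_{i,t-1})\big].$$

- *Step 4 (Tracking).* Set $\mathbf u_t=W(\theta_t)(\mathbf u_{t-1}+\mathbf p_t-\mathbf p_{t-1})$.

*Output.* A shared seed selects a uniformly random agent $\hat\imath$. This agent draws $\hat t$ uniformly from the $T/2$ indices with the smallest $\|u_{\hat\imath,t}\|$, and floods $\hat t$ through the network. The agents output $\mathbf x=W(1/(4\sqrt m))\mathbf x_{\hat t}$. By accelerated gradient descent, each also computes $y_i$ with $\|y_i-y_i^*(x_i)\|^2\le\epsilon/(3m)$.

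### 4.2 Convergence Results of AFFIRM

**1) Convergence Metric.** We use the metric of [1]. With $\bar x=\frac1m\sum_ix_i$, an output is *$\epsilon$-stationary* if
$$\mathbb E\Big[\|\nabla\ell(\bar x)\|^2+\sum_i\|x_i-\bar x\|^2+\sum_i\|y_i-y_i^*(x_i)\|^2\Big]\le\epsilon .$$

**2) Technical Assumptions.**

**Assumption 1.** Each $g_{ij}$ is twice continuously differentiable, and $\nabla g_{ij}$ and $A_{ij}$ are $1$-Lipschitz. Each $g_i(x,\cdot)$ is $(1/\kappa)$-strongly convex.

**Assumption 2.** Each $\nabla f_{ij}$ is $1$-Lipschitz, and $\|\nabla_yf_{ij}\|\le1$. The initial point satisfies $\ell(x^0)-\inf\ell\le\Delta$. A number $B_0\ge1$ bounds all $\|\nabla f_i(x^0,y^0)\|$ and $\|\nabla_yg_i(x^0,y^0)\|$.

After rescaling $f$ and $g$, these follow from Assumptions 1–3 of [1]. We do not need the individual $g_{ij}$ to be convex.

**3) Supporting Lemmas.** We drop the agent index. Define
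$$Z_*(z)=\begin{bmatrix}I\\-H(z)^{-1}J(z)\end{bmatrix},\qquad \bar\nabla f(z)=Z_*(z)^\top\nabla f(z).$$

**Lemma 1** (cf. [20]). *The map $\bar\nabla f$ is $4\kappa^2$-Lipschitz, and $y^*$ is $\kappa$-Lipschitz. The gradient $\nabla\ell_i(x)=\bar\nabla f(x,y^*(x))$ is $8\kappa^3$-Lipschitz.*

*Proof.* We have $\bar\nabla f=\nabla_xf-J^\top H^{-1}\nabla_yf$. The three factors in the product are bounded by $1,\kappa,1$ and have Lipschitz constants $1,\kappa^2,1$. Hence the total constant is at most $1+2\kappa+\kappa^2$. The implicit function theorem gives $Dy^*=-H^{-1}J$, and the other claims follow. ∎

**Lemma 2.** *A valid model has the following properties.*

(a) *Each $\nabla\phi_j$ is $75\kappa^3$-Lipschitz.*

(b) *If $\|x-a\|\le r/(10\kappa)$, then a model built at $\hat z(x)$ is valid.*

(c) *For every $x$,*
$$\Big\|\frac1n\sum_j\nabla\phi_j(x)-\nabla\ell_i(x)\Big\|\lesssim\kappa^3r^2+\kappa^5\|x-a\|^2 .$$

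*Proof.* Since $r\le1/(30\kappa)$, we have $\|\hat H^{-1}\|\le2\kappa$, $\|Z\|\le5\kappa$ and $\|v\|\le2\kappa$. Part (a) follows from (1).

Write $\hat z=\hat z(x)$ and $\rho=\|\hat z-z_0\|$. Then
$$\rho\le5\kappa\|x-a\|+4\kappa r^2\le5\kappa\|x-a\|+r/2 .$$
By construction, $\nabla_yg(z_0)+\hat A(\hat z-z_0)=0$. Taylor's theorem therefore gives
$$\|\nabla_yg(\hat z)\|\le r\rho+\rho^2/2.\tag{2}$$
In case (b) we have $\rho\le r$, so (2) proves validity.

For (c), strong convexity and (2) place $\hat z$ within $\kappa(r+\rho)^2$ of $(x,y^*(x))$. By Lemma 1,
$$\|\bar\nabla f(\hat z)-\nabla\ell_i(x)\|\le4\kappa^3(r+\rho)^2 .$$
Since $A(\hat z)Z_*(\hat z)=0$, we may write $\bar\nabla f(\hat z)=Z_*(\hat z)^\top[\nabla f(\hat z)-A(\hat z)^\top v]$. Thus
$$\frac1n\sum_j\nabla\phi_j(x)-\bar\nabla f(\hat z)=(Z-Z_*(\hat z))^\top[\nabla f(\hat z)-A(\hat z)^\top v].$$

Both factors on the right are small where it matters. The upper block of $Z-Z_*(\hat z)$ is zero. Because $\hat AZ=0$, its lower block equals $H(\hat z)^{-1}(A(\hat z)-\hat A)Z$, which has norm at most $5\kappa^2(r+\rho)$. The lower block of the bracket equals
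$$\nabla_yf(\hat z)-\nabla_yf(z_0)-(H(\hat z)-\hat H^\top)v,$$
which has norm at most $3\kappa(r+\rho)$. The total error is at most $19\kappa^3(r+\rho)^2$, which proves (c). ∎

**Lemma 3.** *A model can be built with $O(\vartheta n)$ calls. A deterministic value $G_j(x)$ with $\|G_j(x)-\nabla\phi_j(x)\|\le\delta$ can be computed with $O(1)$ calls.*

*Proof.* This is immediate for (O3). For (O2), obtain $A_j$ from its products with the $d_2$ basis vectors.

For (O1), replace $A_j(x,y)^\top w$ by
$$[\nabla g_j(x,y+\tau w)-\nabla g_j(x,y)]/\tau,\qquad \tau=\eta/(10\sqrt{d_2}).$$
The error is at most $\tau\|w\|^2/2$. So the matrix error is at most $\tau\sqrt{d_2}/2\le r$, and the error in (1) is at most $10\kappa^3\tau\le\delta$. ∎

**4) Main Theorem.**

**Theorem 1 (Convergence of AFFIRM).** *Let Assumptions 1–2 hold, let $0<\epsilon\le1$, and put $\Lambda=\log(2\kappa mB_0/\epsilon)$. With any of the oracles (O1)–(O3), Algorithm 1 returns an $\epsilon$-stationary point. Its sample complexity is*
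$$O\left(\frac{\kappa^3\Delta}{\epsilon}\sqrt{\frac nm}+\frac{\vartheta n\kappa^{5/2}\Delta}{\epsilon^{3/4}}+n(\vartheta+\sqrt\kappa\,\Lambda)\right),$$
*and its communication complexity is*
$$O\left(\frac1{\sqrt{1-\lambda}}\left[\frac{\kappa^3\Delta}{\epsilon}\log\Big(2+\frac mn\Big)+\frac{\kappa^{5/2}\Delta\log(2m)}{\epsilon^{3/4}}+\Lambda\right]\right).$$
*Each message is one vector in $\mathbb R^{d_1}$ or one index.*

**Remark 1.** The gain concerns high accuracy. The second sample term is dominated by the first when $\epsilon\le\kappa^2/(\vartheta^4m^2n^2)$. It is below $\kappa^3\Delta\sqrt n/\epsilon$ when $\epsilon\le\kappa^2/(\vartheta^4n^2)$. For larger $\epsilon$, SVR-INTERACT may have the better sample bound.

### 4.3 Proof of Theorem 1

For a stack $\mathbf a$, write $|\mathbf a|^2=\frac1m\sum_i\|a_i\|^2$. Let $\bar a$ be its mean, and let $\mathbf a^\perp$ be the stack of the vectors $a_i-\bar a$.

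*Step 1) Movement of the iterates.* We have $\|\bar x_t-\bar x_{t-1}\|\le\eta$ and $|\mathbf x_t^\perp|\le\theta_t(|\mathbf x_{t-1}^\perp|+\eta)$. Since $\theta_t\le1/2$, induction gives
$$|\mathbf x_t^\perp|\le\eta,\qquad |\mathbf x_t-\mathbf x_{t'}|\le(|t-t'|+2)\eta.\tag{3}$$
When $q\mid t$, we also have $\max_i\|x_{i,t}-\bar x_t\|\le\sqrt m\,|\mathbf x_t^\perp|\le\eta/2$.

*Step 2) Bias of the models.* Since $q\mid P$, the $x$-coordinates of an agent's consecutive anchors differ by at most $(P+1)\eta\le r/(10\kappa)$. By Lemma 2(b), every model is valid.

Let $b_{i,t}=\|G_i(x_{i,t})-\nabla\ell_i(x_{i,t})\|$, using the model in force at time $t$. Lemmas 2(c) and 3, together with (3), give on every sample path
$$\frac1m\sum_ib_{i,t}\lesssim\delta+\kappa^3r^2+\kappa^5(3P\eta)^2\lesssim\delta.\tag{4}$$
It follows that $(\frac1m\sum_ib_{i,t}^2)^{1/2}\lesssim\sqrt m\,\delta$.

*Step 3) Sampling error.* Let $w_{i,t}=p_{i,t}-G_i(x_{i,t})$. This vanishes when $q\mid t$.

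At other times the model does not change. Given the past, the increments $w_{i,t}-w_{i,t-1}$ are centered and independent across agents. Their second moments are at most
$$\big(75\kappa^3\|x_{i,t}-x_{i,t-1}\|+2\delta\big)^2/(n\pi).$$
By (3), $\mathbb E|\mathbf w_t-\mathbf w_{t-1}|^2\lesssim\delta^2\sqrt{m/n}$ at these times. Summing at most $q\le2\sqrt{mn}$ orthogonal increments yields
$$\mathbb E|\mathbf w_t|^2\lesssim m\delta^2,\qquad \mathbb E\|\bar w_t\|^2=\frac1m\mathbb E|\mathbf w_t|^2\lesssim\delta^2.\tag{5}$$

*Step 4) Tracking error.* If $q\nmid t$, then Lemmas 2(a) and 3 and Step 3 give
$$\mathbb E|\mathbf p_t-\mathbf p_{t-1}|^2\lesssim\delta^2(1+\sqrt{m/n}).$$
If $q\mid t$, compare $p_{i,t}$ and $p_{i,t-1}$ with the true local hypergradients. Lemma 1 and (3)–(5) then bound the same quantity by $O(m\delta^2)$. In both cases,
$$\theta_t^2\,\mathbb E|\mathbf p_t-\mathbf p_{t-1}|^2\lesssim\delta^2 .$$

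Initially $\|y^0-y_i^*(x^0)\|\le\kappa B_0$, so $|\mathbf p_0|\lesssim\kappa B_0$ and $|\mathbf u_0^\perp|\lesssim\delta$. Moreover,
$$|\mathbf u_t^\perp|\le\tfrac12|\mathbf u_{t-1}^\perp|+\theta_t|\mathbf p_t-\mathbf p_{t-1}| .$$
Minkowski's inequality gives $\mathbb E|\mathbf u_t^\perp|^2\lesssim\delta^2$ for all $t$.

Put $e_{i,t}=\|u_{i,t}-\nabla\ell(\bar x_t)\|$. Since $\bar u_t=\bar p_t$, Lemma 1 and (3)–(5) imply
$$\frac1m\sum_i\mathbb E\,e_{i,t}^2\lesssim\delta^2.\tag{6}$$

*Step 5) Descent and output.* We have $\langle\nabla\ell(\bar x_t),d_{i,t}\rangle\ge\|\nabla\ell(\bar x_t)\|-2e_{i,t}$. Define $\bar x_T=\bar x_{T-1}-\eta\bar d_{T-1}$. Smoothness gives
$$\ell(\bar x_{t+1})\le\ell(\bar x_t)-\eta\|\nabla\ell(\bar x_t)\|+\frac{2\eta}m\sum_ie_{i,t}+4\kappa^3\eta^2 .$$
Summing over $t<T$ yields
$$\mathcal G:=\frac1T\sum_t\|\nabla\ell(\bar x_t)\|\le5\delta+\frac2{mT}\sum_{i,t}e_{i,t}.$$
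The selected norm $\|u_{\hat\imath,\hat t}\|$ is at most twice the time average of $\|u_{\hat\imath,t}\|$. Therefore
$$\|\nabla\ell(\bar x_{\hat t})\|\le2\mathcal G+\frac2T\sum_te_{\hat\imath,t}+e_{\hat\imath,\hat t}.$$
Given the run, each pair $(i,t)$ is selected with probability at most $2/(mT)$. By (6), $\mathbb E\|\nabla\ell(\bar x_{\hat t})\|^2\lesssim\delta^2$, which is at most $\epsilon/3$ for small $c_1$.

The final mixing preserves the mean and leaves $\sum_i\|x_i-\bar x\|^2\le\eta^2/16\le\epsilon/3$. The inner errors sum to at most $\epsilon/3$. Hence the output is $\epsilon$-stationary.

*Step 6) Costs.* Step 3 of the algorithm takes $O(Tn\pi+n+nT/q)$ expected calls per agent, and the models take $O(\vartheta n(1+T/P))$. The initial and final inner solves take $O(n\sqrt\kappa\,\Lambda)$ calls. Here the final solve starts from the anchor in force at time $\hat t$, which is within $O(1)$ of the solution.

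Mixing takes
$$O\big([T\log(2+m/n)+(T/q)\log(2m)+\Lambda]/\sqrt{1-\lambda}\big)$$
rounds. This also covers flooding: all entries of $W(1/(2m))$ are positive, so its degree bounds the diameter.

Finally, $T/q\le T/\sqrt{mn}+T/P_0$ and $T/P_0\lesssim1+\kappa^{5/2}\Delta\epsilon^{-3/4}$. Substituting these bounds proves the theorem. ∎

## 5 Matching Lower Bounds

### 5.1 Statement of the Results

**Theorem 2 (Lower bounds).** *There are absolute constants $c,C>0$ for which the following holds. Let*
$$\kappa\ge4,\qquad \epsilon\le\frac{c\min\{1,\Delta\}}{\kappa^{12}(mn)^2},\qquad \Gamma=\log(\kappa\Delta/\epsilon).$$
*Consider a randomized algorithm with oracle (O3) that returns an $\epsilon$-stationary point on every instance satisfying Assumptions 1–2 in dimensions $d_1,d_2$.*

(a) *If $d_1,d_2\ge C(mn+\Gamma)\Gamma$, then on some instance it makes at least $c\kappa^3\Delta\sqrt{mn}/\epsilon$ expected calls in total, even with free communication.*

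(b) *Let the network be a path on $m\ge2$ agents, with $M=I-\mathcal L/4$ for its Laplacian $\mathcal L$. Suppose the algorithm makes at most $Q\ge1$ expected calls on every instance, and $d_1,d_2\ge C(\Gamma+\log Q)\Gamma$. Then on some instance it uses at least $c\kappa^3\Delta/(\epsilon\sqrt{1-\lambda})$ expected rounds, even with arbitrary messages.*

*In these instances $B_0=1$, and every $g_{ij}(x,\cdot)$ is $(1/\kappa)$-strongly convex.*

**Corollary 3.** *Fix $\kappa\ge4$, $\Delta$, $B_0$, $m$ and $n$, and let $\epsilon\to0$. Suppose $d_1,d_2\ge C'\log^2(1/\epsilon)$ for a suitable absolute constant $C'$. For (O1) and (O2), suppose also that $d_2=o(\epsilon^{-1/4})$. Then the optimal sample complexity per agent is*
$$\Theta\Big(\frac{\kappa^3\Delta}{\epsilon}\sqrt{\frac nm}\Big),$$
*with absolute implied constants. For $n\ge m\ge2$, AFFIRM simultaneously attains the round bound of Theorem 2(b).*

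### 5.2 Proof of Theorem 2

Auxiliary notation is local to this section. Let $N=mn$ for part (a) and $N=2$ for part (b).

*Step 1) A multiscale counter.* Take a complete $4$-ary tree of height $K$, with leaves at height $0$. The variable $x$ consists of $4K+1$ blocks in $\mathbb R^D$. The root has its own block. All nodes of the same height and the same position among their siblings share one block. Write $x^v$ for the block of node $v$.

Independently for each node, draw a uniformly random orthonormal frame $\xi_{v,1},\dots,\xi_{v,N}$ in $\mathbb R^D$. For a node $v$ of height $k$, put
$$e_v=\frac1{\sqrt N}\sum_{l=1}^N\xi_{v,l},\qquad \nu(x)=\frac{x}{\sqrt{1+\|x\|^2}},\qquad \alpha_v=\langle e_v,\nu(x^v/3^k)\rangle\in(-1,1).$$

Fix smooth nondecreasing gates $a,\psi:\mathbb R\to[0,1]$ such that:

- $a=0$ on $(-\infty,0.8]$ and $a=1$ on $[0.9,\infty)$;
- $\psi=0$ on $(-\infty,0.75]$ and $\psi'\ge1$ on $[0.8,0.9]$.

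Let $V_0=2$ and $V_k=4V_{k-1}+10\cdot3^{k-1}$, so that $V_k\le12\cdot4^k$.

For a leaf, set $\Phi_v=-(1+\alpha_v)$. For a node of height $k\ge1$ with children $v_1,\dots,v_4$, put $a_b=a(\alpha_{v_b})$ and
$$\omega_b=a_1\cdots a_{b-1}(1-a_b)\quad(b\le4),\qquad \omega_5=a_1a_2a_3a_4 .$$
Then define
$$\Phi_v=\sum_{b=1}^4\omega_b\big[\Phi_{v_b}-(b-1)V_{k-1}\big]+\omega_5\big[-4V_{k-1}-3^k(1+\alpha_v)\big]-3^{k-1}\sum_{b=1}^4\psi(\alpha_{v_b}).\tag{7}$$

The weights $\omega_b$ are the distribution of the first failure in independent trials with success probabilities $a_b$. If all $\Phi_{v_b}\in[-V_{k-1},0]$, the five brackets in (7) are nonincreasing in $b$. By induction, $\Phi_v\in[-V_k,0]$, and $\Phi_v$ is nonincreasing in each $\alpha$ variable.

Let $\rho_k(x)=\sqrt{9^k+\|x\|^2}-3^k$ and $\gamma=1/40$. Define
$$U=\Phi_{\rm root}+\gamma\sum_{\text{blocks }\beta}\rho_{\mathrm{height}(\beta)}(x^\beta).$$
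Then $U(0)-\inf U\le12\cdot4^K$.

*Step 2) The gradient is large until the root is reached.* We claim that
$$\alpha_{\rm root}(x)<0.8\quad\Longrightarrow\quad\|\nabla U(x)\|\ge1/120.\tag{8}$$

Let $\Omega_v$ be the product of the weights $\omega_b$ on the path from the root to $v$. At each height these products are nonnegative and sum to at most $1$.

Descend from the root, maintaining that $\alpha_v<0.8$ and that $\Omega_v\equiv1$ near $x$. There are three cases.

- If $v$ is a leaf, or all its children have $\alpha>0.9$, stop and set $v'=v$.
- If some child has $\alpha\in[0.8,0.9]$, stop and let $v'$ be that child.
- Otherwise, move to the first child with $\alpha<0.8$.

Let $k$ be the height of $v'$. By (7) and monotonicity, $\alpha_{v'}\le0.9$ and $\partial\Phi_{\rm root}/\partial\alpha_{v'}\le-3^k$. Every other node sharing its block has a parent with $\Omega\equiv0$ near $x$, and so contributes nothing to the gradient.

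Write $u=x^{v'}/3^k$, $\varsigma=\sqrt{1+\|u\|^2}$, $\alpha=\alpha_{v'}$ and $e=e_{v'}$. The gradient of $U$ in this block is
$$G=\frac{\gamma u}{\varsigma}-\tau\Big(\frac e\varsigma-\frac{\alpha u}{\varsigma^2}\Big)\qquad\text{for some }\tau\ge1.$$

- If $\varsigma\le4$, then $-\langle G,e\rangle\ge(1-\alpha^2)/4-\gamma\alpha\ge\gamma$.
- If $\varsigma>4$ and $\alpha\le0$, then $\langle G,u\rangle\ge\gamma\|u\|^2/\varsigma$, so $\|G\|\ge\gamma/2$.
- If $\varsigma>4$ and $\alpha>0$, the component of $G$ orthogonal to $e$ has norm at least $\gamma\sqrt{1-\alpha^2-\varsigma^{-2}}\ge\gamma/3$.

This proves (8).

*Step 3) Components and scales.* Define $U^l$ by replacing each explicit factor $1+\alpha_v$ with
$$1+\sqrt N\langle\xi_{v,l},\nu(x^v/3^k)\rangle,\tag{9}$$
leaving all gates unchanged. Then $\frac1N\sum_lU^l=U$.

Unrolling (7) gives $\Phi^l_{\rm root}=\sum_v\Omega_vR_v^l$. Here $R_v^l$ consists of the terms of $\Phi_v^l$ that contain no $\Phi^l_{v_b}$. The derivatives of $\nu$ up to order three have dimension-free bounds. For $0\le p\le3$ and nodes of height $k$, we therefore have
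$$\|\nabla^pR_v^l\|\lesssim\sqrt N\,4^k3^{-kp},\qquad S_p(k):=\sum_{\mathrm{height}(v)=k}\|\nabla^p\Omega_v\|\lesssim3^{-kp}.$$
To check the second bound, note that $S_0\le1$ and that $S_p(K)=0$ for $p\ge1$. Leibniz's rule gives
$$S_p(k-1)\le S_p(k)+O\Big(\sum_{p'=1}^pS_{p-p'}(k)\,3^{-kp'}\Big).$$
Induction on $p$ and a geometric sum then prove it.

Now set
$$h_k^l=\sum_{\mathrm{height}(v)=k}\Omega_vR_v^l+\gamma\sum_{\mathrm{height}(\beta)\le k}(\rho_k-\rho_{k+1})(x^\beta).$$
The second sum has at most $4(k+1)$ terms, each with $p$th derivative $O(3^{k(1-p)})$. Hence
$$\|\nabla^ph_k^l\|\lesssim\sqrt N\,4^k3^{-kp},\qquad0\le p\le3.\tag{10}$$

Let $k_0=\lceil3\ln\kappa/\ln(9/4)\rceil$, so that $(4/9)^{k_0}\le\kappa^{-3}$ and $(16/3)^{k_0}\lesssim\kappa^7$. Split
$$U^l=h^l+F^l,\qquad h^l=\sum_{k<k_0}h_k^l .$$
The function $F^l$ contains the tree terms of height at least $k_0$ and the block terms $\gamma\rho_{\max\{k_0,\mathrm{height}(\beta)\}}$. Thus
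$$\|\nabla^2F^l\|\lesssim\sqrt N\,\kappa^{-3}.\tag{11}$$

*Step 4) The bilevel instance.* We place the coarse part $F^l$ in the outer loss and the fine part $h^l$ in the inner loss. Fix a smooth, compactly supported $\varphi$ with $\varphi(t)=t$ on $[-1,1]$. For a small absolute constant $c_0$, put
$$\delta=960\sqrt\epsilon,\qquad s=\frac{16\delta\sqrt N}{c_0\kappa^2},\qquad \sigma=\frac{8s}\kappa,\qquad \chi=\kappa s(16/3)^{k_0}.$$
We have $\sqrt N\chi\lesssim\delta N\kappa^6$. By the choice of $c$, this is smaller than any prescribed absolute constant.

With $y=(\zeta,w)$, where $\zeta$ has the dimension of $x$ and $w\in\mathbb R$, define
$$\Psi^l(\zeta,w)=\frac{c_0s^3}{\sqrt N}\sum_{k<k_0}3^k\varphi\Big(\frac w{3^ks}\Big)h_k^l\Big(\frac\zeta s\Big),$$
$$f^l=\delta\sigma F^l(x/\sigma)+w,\qquad g^l=\frac{\|y\|^2}\kappa-\frac{\langle x,\zeta\rangle}4-\Psi^l(\zeta,w).$$
By (10),
$$\|\nabla^3\Psi^l\|\lesssim c_0\sum_k(4/9)^k,\qquad \|\nabla^2\Psi^l\|\lesssim s(4/3)^{k_0},\qquad \|\nabla\Psi^l\|\lesssim s^24^{k_0}.\tag{12}$$

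Choose $c_0$ and then $c$ small. Then $\|\nabla^3\Psi^l\|\le1$ and $\|\nabla^2\Psi^l\|\le1/\kappa$. Since $\kappa\ge4$, each $g^l$ satisfies Assumption 1, including strong convexity. By (11), $\nabla f^l$ is $1$-Lipschitz, and $\|\nabla_yf^l\|=1$. Start at the origin. There $\nabla F^l=0$, so we may take $B_0=1$.

Let the subscript $i$ denote an average over the components of agent $i$. Inner optimality reads
$$y_i^*(x)=(\kappa x/8,\,0)+(\kappa/2)\nabla\Psi_i(y_i^*(x)).\tag{13}$$
By (12), $|w_i^*|<s$ and $\|\zeta_i^*/s-x/\sigma\|\lesssim\chi(3/4)^{k_0}$. Every $\varphi$ is thus in its linear range, and (13) gives
$$w_i^*=\delta\sigma\,h_i(\zeta_i^*/s).$$

Put $E=(\kappa/2)\nabla^2\Psi_i(y_i^*)$. Differentiating (13) gives $Dy_i^*=\frac\kappa8(I-E)^{-1}\binom I0$. The last row of this identity is
$$\nabla w_i^*=\delta\nabla h_i(\zeta_i^*/s)+O(\kappa\|E\|^2),\qquad \kappa\|E\|^2\lesssim\kappa^2s\chi\lesssim\delta\sqrt N\chi .$$
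By (10), $\|\nabla h_i\|\lesssim\sqrt N(4/3)^{k_0}$ and $\|\nabla^2h_i\|\lesssim\sqrt N$. Since $\sqrt N\chi$ is small, we obtain for every $x$
$$|\ell_i(x)-\delta\sigma U_i(x/\sigma)|\le\delta\sigma,\qquad \|\nabla\ell_i(x)-\delta\nabla U_i(x/\sigma)\|\le\delta/240.\tag{14}$$

For (a), assign one component $l$ to each pair $(i,j)$. For (b), give copies of component $1$ to the first $\lceil m/4\rceil$ agents and copies of component $2$ to the last $\lceil m/4\rceil$. The other agents get $f=0$ and $g=\|y\|^2/\kappa$. This multiplies the averaged objective by a factor in $[1/2,1]$.

In both cases, (8) and (14) yield
$$\alpha_{\rm root}(x/\sigma)<0.8\quad\Longrightarrow\quad\|\nabla\ell(x)\|^2\ge4\epsilon,\tag{15}$$
and the initial gap is at most $14\cdot4^K\delta\sigma$. Take the largest $K$ for which this is at most $\Delta$. Then $K\ge1$ and
$$4^K\asymp\frac{\kappa^3\Delta}{\epsilon\sqrt N}.$$

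*Step 5) Number of calls.* Number the nodes $1,\dots,T$ in post-order, so the root is $T$ and $T-1\ge4^K$. For $t\ge2$, the factor (9) of node $t$ is multiplied by $a(\alpha_{t-1})$. For an internal node this gate occurs in $\omega_5$, and for a leaf it occurs in $\Omega_t$. Apart from (9), frame $t$ enters only through $a(\alpha_t)$ and $\psi(\alpha_t)$.

We need one probability estimate. Suppose at most $N/2$ vectors of frame $t$ have been revealed, possibly adaptively. Suppose a point is determined by these vectors and by data independent of the frame. The revealed vectors contribute at most $1/\sqrt2$ to $\alpha_t$. The remainder of $e_t$ is conditionally uniform on a sphere of radius at most $1$, in a subspace of dimension at least $D-N$. A uniform unit vector in $\mathbb R^d$ has a given coordinate above $u>0$ with probability at most $e^{-du^2/2}$. Therefore
$$\Pr(\alpha_t\ge0.75)\le e^{-(D-N)/1250}.\tag{16}$$

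Let $S=\lfloor N/2\rfloor+1$, and treat the algorithm as a centralized one. Consider a *censored run* of at most $(T-1)S$ calls. In the answer to call number $k$, both gates of every node $t$ with $k\le tS$ are replaced by zero.

Frame $t$ does not affect the first $(t-1)S$ answers. Each of the next $S$ answers involves only one of its vectors. So (16) applies to both points $x/\sigma$ and $\zeta/s$ of every query numbered at most $tS$. It also applies with $t=T$ to any output of this run.

Choose $D=N+O(\log(TN))$. By a union bound, with probability at least $3/4$ all these values of $\alpha_t$ are below $0.75$. On this event the censored gates vanish near each query. By induction on the calls, the censored run then agrees with the true run.

If the true run also stops within $(T-1)S$ calls, (15) gives $\|\nabla\ell(\bar x)\|^2\ge4\epsilon$. By Markov's inequality, this last event has probability at most $1/4$. Hence, with probability at least $1/2$, the algorithm makes more than
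$$(T-1)S\gtrsim\kappa^3\Delta\sqrt N/\epsilon$$
calls. Averaging over the frames yields a fixed hard instance. Its dimensions are $O((N+\Gamma)\Gamma)$, and larger dimensions follow by padding. This proves (a).

*Step 6) Number of rounds.* The two groups of agents are at distance $R\ge m/4$. Put $S=\lceil R/2\rceil$. For queries made after $k$ rounds, censor the gates of all nodes $t$ with $k<tS$.

Frame $t$ is unused before round $(t-1)S$. During the next $S-1<R/2$ rounds, no agent can be influenced by both groups' use of it. So (16) again applies to every censored gate. It also applies to the root at any output produced before round $(T-1)S$.

Stop each agent after $10Q$ calls. This changes the true run with probability at most $1/10$. Take $D=O(\log(TmQ))$ and repeat the argument of Step 5. With probability at least $2/5$, the algorithm uses at least
$$(T-1)S\gtrsim m\kappa^3\Delta/\epsilon$$
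rounds. Since $1-\lambda=(1-\cos(\pi/m))/2\asymp m^{-2}$ and $\log m\lesssim\Gamma$, part (b) follows. ∎

## 6 Conclusion

For the decentralized bilevel problem of [1], we determined the leading-order sample complexity jointly in $m$, $n$, $\kappa$, $\Delta$ and $\epsilon$, up to absolute constants. When $n\ge m$, the same algorithm has the optimal worst-case number of rounds. Our bounds do not settle moderate accuracies, where the $\epsilon^{-3/4}$ term dominates. They also do not settle oracles (O1) and (O2) when the inner dimension grows faster than $\epsilon^{-1/4}$.
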